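# Theoretical Limits of Block Partition Estimation for the Angular Power Spectrum in MIMO Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how accurately the block partition of an angular power spectrum can be estimated from $T$ channel samples at $M$ antennas with noise variance $s^2$. The spectrum lies in $[1/\kappa,1]$ on unknown blocks and in $[0,r]$ elsewhere, and all blocks and gaps have width at least $\Delta$. With $\ell=-\log(r+s^2/\sqrt T)$, we first show that the minimax error per block boundary is of order $(\log\kappa)^2/(M\min\{M\Delta,\ell\})$ whenever $\min\{M\Delta,\ell\}$ exceeds a constant multiple of $\log\kappa$ and $\Delta\ge M^{-1/2}$. We then obtain the exact constant as $\kappa\to\infty$. It is given by an elliptic integral and reduces to $\pi/16$ when $\ell=o(M)$. The limits are attained by thresholding beamformer outputs, even for $T=1$.

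## I. Introduction

In MIMO communication systems, the angular power spectrum (APS) is often concentrated on a few intervals that are not known in advance [1]. The latent optimally partitioned (LOP)-$\ell_2/\ell_1$ penalty [2] and its nonconvex variants [3] are designed for such signals. Kuroda, Cavalcante, and Yukawa [4] apply this penalty to APS estimation. They first show that the partition it selects for a *given* vector tends to meet two criteria: (i) adjacent blocks have different levels, and (ii) the magnitudes within a block are similar. However, the APS is not given, and it is seen only through finitely many antennas and random samples. We therefore ask: *how accurately do the samples determine the block partition, and how does the accuracy depend on these two criteria?*

Earlier studies address parts of this question. Jumps of the spectral density of a time series of length $M$ are estimated in [5], [6], with the rate $1/M$ in the parametric setting of [6]. The study in [7] bounds the uncertainty left by finitely many covariances in weak metrics, and [8] estimates supports from moments through Christoffel functions. Without noise, band-limited Gaussian processes are known to give singular detection problems [9], and polynomials of degree $M$ resolve the end of a spectrum on a scale close to $M^{-2}$ [10]. To our knowledge, the dependence of the boundary error on the noise, the number of samples, and the two criteria has not been determined.

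The first objective of this paper is to determine this error up to absolute constants (Theorem 1) and then exactly in an asymptotic regime (Theorem 2). The error is proportional to the *square of the logarithm* of the imbalance within blocks. It is inversely proportional to the *logarithm* of the contrast between blocks and gaps, until it saturates at a level set by the aperture.

The second objective is to construct an estimator attaining these limits. We also show that they are not explained by an observation model in which the covariance error is only assumed to have a small norm (Corollary 1).

Several of our tools are classical. Chebyshev beam patterns go back to Dolph [11], and elliptic integrals of the type (4) govern Slepian's prolate eigenvalues [12]. Related trade-offs between noise and extrapolation appear in [13]. We also use standard potential theory [14], the device of amplifying a polynomial of fixed degree (cf. [15]), and Le Cam's two-point method [16].

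## II. Preliminaries

Let $\mathbb T:=\mathbb R/2\pi\mathbb Z$. We write $|y|$ for the distance from $y\in\mathbb T$ to $0$, $|S|$ for the measure of $S\subset\mathbb T$, and $\Gamma_\rho:=\mathbb T\setminus(0,\rho)$. The constants in $\lesssim$ and $\asymp$, and the constants $c,C>0$, are absolute. In the proof of Theorem 2 they may also depend on the quantities held fixed. We write $f\sim g$ if $f/g\to1$.

### A. Observation model and desired block partition

For a uniform linear array, let $\boldsymbol a(\theta):=(1,e^{\imath\theta},\dots,e^{\imath(M-1)\theta})^{\mathsf T}$, where $\theta$ is the spatial frequency. The antenna gain is absorbed in the APS $x$. As in [4], but without an angular grid, we observe independent samples $\hat{\boldsymbol h}_1,\dots,\hat{\boldsymbol h}_T$ from $\mathcal{CN}(\boldsymbol0,\boldsymbol R(x)+s^2\boldsymbol I)$, where
$$\boldsymbol R(x):=\frac1{2\pi}\int_{\mathbb T}x(\theta)\boldsymbol a(\theta)\boldsymbol a(\theta)^{\mathsf H}\,d\theta. \tag{1}$$
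We have $\boldsymbol R(1)=\boldsymbol I$, and Parseval's identity gives $\|\boldsymbol R(f)\|_{\mathrm F}^2\le\frac M{2\pi}\int f^2$ for real $f$.

Fix $\kappa\ge2$, $0\le r<1/\kappa$, and $0<\Delta\le1$. Let $\mathcal X$ be the set of measurable $x\colon\mathbb T\to[0,1]$ for which there is a union $S_x$ of $K_x\ge1$ arcs, called blocks, such that

- $x\ge1/\kappa$ on $S_x$ and $x\le r$ off $S_x$;
- every block and every gap between blocks has length at least $\Delta$.

Thus $r$ quantifies criterion (i) and $\kappa$ quantifies criterion (ii). No smoothness is assumed. The minimax error per boundary is
$$\mathcal E^\star:=\inf_{\hat S}\sup_{x\in\mathcal X}E\left[\frac{|\hat S\,\triangle\,S_x|}{2K_x}\right], \tag{2}$$
where the estimator $\hat S$ may use $(\kappa,r,\Delta,s)$. We set
$$\nu:=r+s^2/\sqrt T,\qquad \ell:=\log(1/\nu),\qquad L:=\min\{M\Delta,\ell\}, \tag{3}$$
with $\ell=\infty$ if $\nu=0$.

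### B. Growth of trigonometric polynomials in a gap

For $0\le\zeta<\gamma\le1$, define
$$\lambda(\gamma,\zeta):=\int_\zeta^\gamma\sqrt{\frac{\cos\zeta-\cos\varphi}{\cos\varphi-\cos\gamma}}\,d\varphi,\qquad \chi(\gamma,\zeta):=\frac{\cos\zeta-\cos\gamma}{\sin\gamma}. \tag{4}$$
Both are continuous and strictly decreasing in $\zeta$. As $\zeta\uparrow\gamma$, we have $\chi\sim\gamma-\zeta$ and $\lambda\sim\frac\pi2(\gamma-\zeta)$. Also, $\chi(\gamma,0)=\tan(\gamma/2)$.

For $\operatorname{Im}\varphi>0$, let $\Omega(\varphi)$ be the principal square root of $(\cos\varphi-\cos\zeta)/(\cos\varphi-\cos\gamma)$. Define
$$U(\theta):=\operatorname{Im}\int_{-\gamma}^{\theta-\gamma}\Omega(\varphi)\,d\varphi,$$
and extend $U$ evenly in $\operatorname{Im}\theta$. The function $\Omega$ is periodic and tends to $1$ as $\operatorname{Im}\varphi\to\infty$. The boundary value $\Omega(\theta-\gamma)$ is real on $\Gamma_{2\gamma}$ and on $I:=[\gamma-\zeta,\gamma+\zeta]$. It is purely imaginary, with opposite signs, on the two remaining arcs. Since the tangential and normal derivatives of $U$ are $\operatorname{Im}\Omega$ and $\operatorname{Re}\Omega$, we obtain the following properties.

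- **(U1)** $U$ is continuous on the cylinder $\mathbb C/2\pi\mathbb Z$, harmonic off $\Gamma_{2\gamma}\cup I$, and equal to $|\operatorname{Im}\theta|+O(1)$. On $\mathbb T$ we have $0\le U\le\lambda(\gamma,\zeta)$, with $U=0$ on $\Gamma_{2\gamma}$ and $U=\lambda(\gamma,\zeta)$ on $I$.
- **(U2)** $U(\theta)=\mathrm{const}+\int\log|2\sin\frac{\theta-y}2|\,d\mu(y)$, where $d\mu=\pi^{-1}\operatorname{Re}\Omega(y-\gamma)\,dy$ is a positive measure of mass $2$.
- **(U3)** $U(\theta)\sim2\sqrt{\chi(\gamma,\zeta)\theta}$ as $\theta\downarrow0$, locally uniformly in $(\gamma,\zeta)$.

For $0<\rho\le2$, let $G_\rho$ be the function $U$ for $(\gamma,\zeta)=(\rho/2,0)$. It is harmonic off $\Gamma_\rho$. On $[0,\rho]$ it equals $2\operatorname{arccosh}\xi_\rho$, where
$$\xi_\rho(\theta):=\frac{\cos(\theta/2-\rho/4)}{\cos(\rho/4)},\qquad \xi_\rho(\theta)^2-1=\frac{\sin\frac\theta2\,\sin\frac{\rho-\theta}2}{\cos^2(\rho/4)}. \tag{5}$$
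Since $\sinh^2(G_\rho/2)=\xi_\rho^2-1$, we have on $[0,\rho]$
$$G_\rho(\theta)\le\min\bigl\{\rho,\,2\sqrt{\theta\tan(\rho/4)}\bigr\},\qquad G_\rho(\theta)\asymp\sqrt{\theta(\rho-\theta)}. \tag{6}$$
The ratio of the two sides of the last relation tends to $1$ uniformly as $\rho\to0$.

Let $0<\theta\le\rho/2$, and let $\omega_\theta$ be the density of the harmonic measure at $\theta$ of the complement of $\Gamma_\rho$. A Möbius map of $e^{\imath y}$ sends $\Gamma_\rho$ to $(-\infty,0]$ and $\theta$ to $1$. There the density at $-X$ is $1/(\pi\sqrt X(1+X))$. Changing variables gives
$$\omega_\theta(y)=\frac1{2\pi}\frac{\sqrt{\sin\frac\theta2\sin\frac{\rho-\theta}2}}{\sin\frac{y-\theta}2\sqrt{\sin\frac y2\sin\frac{y-\rho}2}},\qquad\rho<y<2\pi. \tag{7}$$
Hence, for $0<z\le\pi-\rho/2$,
$$\omega_\theta(-z)\lesssim\frac{\sqrt{\theta\rho}}{(\theta+z)\sqrt{z(\rho+z)}},\qquad \omega_\theta(\rho+z)\lesssim\frac{\sqrt{\theta\rho}}{(\rho+z)^{3/2}\sqrt z}. \tag{8}$$
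Both bounds are at most $\sqrt\theta/((\theta+z)\sqrt z)$, and so $\int\omega_\theta^{3/2}\lesssim\theta^{-1/2}$.

**Lemma 1.** *Let $q$ be a trigonometric polynomial of degree at most $n$. Then*
$$\log|q(\theta)|\le nG_\rho(\theta)+\int\omega_\theta\log|q|. \tag{9}$$
*If $U$ corresponds to $(\rho/2,\zeta)$ and $\log|q|\le n\lambda(\rho/2,\zeta)$ on $I$, then*
$$\log|q(\theta)|\le nU(\theta)+\int\omega_\theta\log(1+|q|). \tag{10}$$

*Proof.* The function $\log|q|-nG_\rho$ is subharmonic off $\Gamma_\rho$. It is bounded above at the two ends of the cylinder, which are therefore removable. The Poisson inequality gives (9). For (10), subtract from $\log|q|-nU$ the Poisson integral of $\log(1+|q|)$ over $\Gamma_\rho$. The difference is subharmonic off $\Gamma_\rho\cup I$ and nonpositive on this set, so the maximum principle applies. ∎

## III. Theoretical Limits for the Estimation of the Desired Blocks

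Our first result determines the order of the error for every number of samples.

**Theorem 1.** *There is an absolute constant $C_0$ such that, if $M^{-1/2}\le\Delta\le1$ and $L\ge C_0\log\kappa$, then*
$$\mathcal E^\star\asymp\delta^\star:=\frac{(\log\kappa)^2}{M\min\{M\Delta,\ell\}}. \tag{11}$$

The next result gives the exact constant.

**Theorem 2.** *Fix $\Delta\in(0,1]$ and set $\gamma:=\Delta/2$. Let $M,T,s,r,\kappa$ vary so that $\kappa\to\infty$ and $\log\kappa=o(L)$. Define $\zeta^\star\in[0,\gamma)$ by $\lambda(\gamma,\zeta^\star)=\min\{\ell/M,\lambda(\gamma,0)\}$. Then*
$$\mathcal E^\star\sim\frac{(\log\kappa)^2}{8M^2\chi(\gamma,\zeta^\star)}. \tag{12}$$
*In particular,*
$$\mathcal E^\star\sim\begin{cases}\dfrac{\pi(\log\kappa)^2}{16M\ell},&\text{if }\ell=o(M);\\[2ex]\dfrac{(\log\kappa)^2}{8M^2\tan(\Delta/4)},&\text{if }\ell\ge2M\operatorname{arccosh}\dfrac1{\cos(\Delta/4)}.\end{cases} \tag{13}$$

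The upper bounds (Sect. IV) use beam patterns that are small on the blocks and rise as fast as possible beyond a boundary. The lower bounds (Sect. V) show by duality that a boundary can be moved undetectably wherever no such pattern exists. For Theorem 2, we pass to subsequences and assume that $\ell/M$ converges in $[0,\infty]$. If the limit is positive, then $\zeta^\star$ converges to some $\zeta_\infty<\gamma$.

**Remark 1.** The theorems quantify the two criteria of [4, Remark 1]. Suppose that the background dominates the noise, i.e., $s^2/\sqrt T\le r$, and that $\log(1/r)\le M\Delta$. Then the error is of order
$$\frac1M\cdot\frac{(\log\kappa)^2}{\log(1/r)}.$$
In this regime, doubling the imbalance within blocks in decibels must be offset by quadrupling the contrast in decibels. Additional samples do not change the order.

**Remark 2.** The error is far below the Rayleigh scale $1/M$ when $L\gg(\log\kappa)^2$, and this does not require many samples. For $r=0$, fixed $\kappa$, and $T=1$, the gain is proportional to the SNR in decibels until $\ell$ reaches $M\Delta$. Beyond that point, one sample is as good in order as the exact covariance matrix, because the two spectra in Sect. V-C can be chosen to have identical covariance matrices.

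In [4], the estimated covariance matrix is modeled as the true one plus an error of small norm. That model has a different limit.

**Corollary 1.** *Let $r=0$ and $L_\eta:=\min\{M\Delta,\log(1/\eta)\}\ge C_0\log\kappa$. Suppose that an estimator receives an arbitrary matrix within Frobenius distance $\eta$ of $\boldsymbol R(x)$. Then its worst-case error per boundary is $\gtrsim(\log\kappa)^2/(ML_\eta)$.*

The sample covariance matrix has root-mean-square Frobenius error $\operatorname{tr}(\boldsymbol R(x)+s^2\boldsymbol I)/\sqrt T$, which does not vanish as $s\to0$. The gain at high SNR in Theorem 1 therefore comes from the structure of the sampling error, and a bound on its norm does not capture it.

**Remark 3.** The lower bounds apply to every estimator, including those based on the LOP-$\ell_2/\ell_1$ penalty. We do not claim that the penalized least-squares method of [4] attains them.

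## IV. Proposed Method for Block Partition Estimation

### A. Tests based on beam patterns

For $x\colon\mathbb T\to[0,1]$, consider the hypotheses
$$H_0(\rho):\ x\le r\text{ on }(0,\rho),\qquad H_1(\delta):\ x\ge1/\kappa\text{ on }(0,\delta).$$
A test returns "gap" for $H_0$ or "block" for $H_1$. Its error is the supremum of its error probabilities over both hypotheses. Modulating or conjugating the samples translates or reflects $x$. Hence every test can be applied at any position and in either direction.

**Lemma 2.** *Let $P\ge0$ be a nonzero trigonometric polynomial of degree less than $M$, and set*
$$B:=\int_{\Gamma_\rho}P+\nu\int_{\mathbb T}P,\qquad A:=\frac1{\kappa B}\int_0^\delta P.$$
*There is a test between $H_0(\rho)$ and $H_1(\delta)$ with error $\lesssim A^{-1/2}$.*

*Proof.* We may assume that $A\ge64$. By the Fejér–Riesz theorem, $P=|\boldsymbol p^{\mathsf H}\boldsymbol a|^2$ for some $\boldsymbol p\in\mathbb C^M$. Put $v:=\frac1{2\pi}\int xP$, $v_0:=B/2\pi$, and $\sigma:=s^2\|\boldsymbol p\|_2^2\le\sqrt Tv_0$. Then
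$$Z:=\frac1T\sum_{t=1}^T|\boldsymbol p^{\mathsf H}\hat{\boldsymbol h}_t|^2-\sigma=(v+\sigma)Y-\sigma,$$
where $Y$ is the mean of $T$ independent standard exponential variables. Return "block" if $Z>\sqrt Av_0$.

Under $H_0$, we have $E[Z]=v\le v_0$ and $\operatorname{Var}Z\le4v_0^2$. Chebyshev's inequality bounds the error by $4/(\sqrt A-1)^2$.

Under $H_1$, we have $v\ge Av_0$. If $T\ge\sqrt A$, the standard deviation of $Z$ is at most $2vA^{-1/4}$ and the threshold is at most $v/2$. The error is then at most $16/\sqrt A$. If $T<\sqrt A$, an error requires $Y\le2/\sqrt A$, which has probability at most $(2e/\sqrt A)^T\le2e/\sqrt A$. ∎

Our basic pattern is a normalized Chebyshev polynomial of the second kind, raised to the fourth power:
$$W_{m,\rho}:=\left(\frac{\sin(m\arccos\xi_\rho)}{m\sin(\arccos\xi_\rho)}\right)^4.$$
It is a nonnegative trigonometric polynomial of degree $2(m-1)$. By (5), we have $1-\xi_\rho^2\gtrsim\rho z$ at distance $z$ from $(0,\rho)$. Hence $W_{m,\rho}\lesssim(m^2\rho z)^{-2}$ there, and
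$$W_{m,\rho}\le1\ \text{ on }\Gamma_\rho,\qquad\int_{\Gamma_\rho}W_{m,\rho}\lesssim\frac1{m^2\rho}. \tag{14}$$
On $[0,\rho]$, the sines become hyperbolic. Using $\sinh(y)/y\ge e^y/(1+2y)$, we get
$$\frac{e^{2mG_\rho}}{(1+mG_\rho)^4}\lesssim W_{m,\rho}\le e^{2mG_\rho}. \tag{15}$$

**Lemma 3.** *Assume the hypotheses of Theorem 1, and set $\rho_0:=L/(20M)$. There is an absolute constant $C_1$ such that, for every $\delta\in[C_1\delta^\star,\Delta/10]$, some test between $H_0(\max\{\delta,\Delta/20\})$ and $H_1(\delta)$ has error*
$$\mathrm{err}(\delta)\lesssim\begin{cases}\kappa^{-c\sqrt{\delta/\delta^\star}},&\text{if }\delta\le\rho_0/2;\\(M\delta)^{-10},&\text{if }\delta>\rho_0/2.\end{cases}$$

*Proof.* Apply Lemma 2 with $\rho=\rho_0\le\Delta/20$, $m=\lfloor M/2\rfloor$, and $P=W_{m,\rho_0}$. By (6) and (15), $P\le e^{L/20}$. Since $\nu\le e^{-L}$, (14) yields $B\lesssim1/(ML)$.

Let $\delta\le\rho_0/2$. On $[\delta/2,\delta]$ we have $mG_{\rho_0}\asymp\sqrt{\delta ML}=\sqrt{\delta/\delta^\star}\log\kappa$. Thus $A\gtrsim\delta ML\,e^{c\sqrt{\delta ML}}/\kappa$, and the first bound follows for large $C_1$. We take $C_0$ so large that $C_1\delta^\star\le\rho_0/2$.

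The test for $\delta=\rho_0/2$ has error $\lesssim e^{-c_1L}$ for an absolute $c_1>0$, and it remains valid for larger $\delta$. This proves the second bound when $M\delta\le e^{c_1L/10}$.

In the remaining case, a large $C_0$ ensures $M\delta\ge C\kappa^3$ for any prescribed $C$. Take the $J\asymp M\delta$ orthonormal vectors $\boldsymbol e_j:=\boldsymbol a(2\pi j/M)/\sqrt M$ whose frequencies lie in $(\delta/3,2\delta/3)$, and set
$$Z:=\frac1{JT}\sum_{j,t}|\boldsymbol e_j^{\mathsf H}\hat{\boldsymbol h}_t|^2-s^2.$$
The Fejér kernel has mass $\lesssim1/(M\delta)$ outside $(-\delta/3,\delta/3)$, and $r\le\kappa^{-C_0}$. Hence $E[Z]\le1/(4\kappa)$ under $H_0$, and $E[Z]\ge3/(4\kappa)$ under $H_1$.

Moreover, $Z-E[Z]=J^{-1}\sum_j\alpha_j(Y_j-1)$, where the $Y_j$ are independent copies of $Y$ and $0\le\alpha_j\le1+s^2\le2\sqrt T$. The weighted chi-square inequality [17, Lemma 1] gives, for $y>0$,
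$$\Pr\bigl(|Z-E[Z]|\ge2\sqrt{2y/J}+2y/J\bigr)\le2e^{-y}.$$
Take $y=J/(400\kappa^2)\gtrsim(M\delta)^{1/3}$ and threshold $Z$ at $1/(2\kappa)$. The error is at most $2e^{-y}\lesssim(M\delta)^{-10}$. ∎

### B. Multiscale search for the boundaries

Divide $\mathbb T$ into equal cells of length $\delta_0\in[\Delta/20,\Delta/10]$, and label each cell by the test of Lemma 3. Except with probability $\lesssim M^{1/2}M^{-5}$, every cell contained in a block or in a gap is labeled correctly. The exceptional event contributes $\lesssim M^{-9/2}$ to the risk, whereas $\delta^\star\gtrsim M^{-2}$.

Outside this event, the changes of label correspond one-to-one to the boundaries, and each lies within $\delta_0$ of its boundary. Consider the right end $b$ of a block; left ends are treated by reflection. We know a point $u_0\in\delta_0\mathbb Z$ with $b\in[u_0,u_0+2\delta_0]$.

Let $\delta_j:=2^{-j}\delta_0$. At step $j\ge1$, apply the test for $\delta_j$ at every point of $\delta_j\mathbb Z\cap[u_{j-1},u_{j-1}+2\delta_{j-1}]$. Let $u_j$ be the largest point returning "block", or $u_{j-1}$ if there is none. Stop at the last $j$ with $\delta_j\ge C_1\delta^\star$, and output $\hat b:=u_j+\delta_j$.

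Suppose that $b\in[u_{j-1},u_{j-1}+2\delta_{j-1}]$. Every tested point $u$ is then among the at most nine points of $\delta_j\mathbb Z$ within $4\delta_j\le\Delta/5$ of $b$. The hypothesis $H_0$ holds at $u$ if $u\ge b$, and $H_1$ holds if $u+\delta_j\le b$. If none of these tests errs, then $u_j\le b$. We also have $b\le u_j+2\delta_j$, since otherwise $u_j+\delta_j$ would have returned "block".

Thus the first error occurs at step $j$ with probability at most $9\,\mathrm{err}(\delta_j)$. In that case $|\hat b-b|\le8\delta_j$, because the intervals $[u_i,u_i+4\delta_i]$ are nested. If no error occurs, then $|\hat b-b|\le2C_1\delta^\star$. By Lemma 3,
$$\sum_j\delta_j\,\mathrm{err}(\delta_j)\lesssim\delta^\star\sum_{i\ge0}2^i\kappa^{-c2^{i/2}}+\frac1{ML^9}. \tag{16}$$
The right-hand side is $\lesssim\delta^\star$, and it is $o(\delta^\star)$ as $\kappa\to\infty$.

After a successful labeling we always have $|\hat b-b|\le4\delta_0<\Delta/2$, so the estimated boundaries keep their order. They define a set $\hat S$ with $|\hat S\triangle S_x|\le\sum_b|\hat b-b|$. This proves the upper bound in Theorem 1.

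### C. Patterns attaining the exact constant

**Lemma 4.** *In the setting of Theorem 2, suppose that $\delta\asymp\delta^\star$ and $\limsup\rho<\Delta$. If some test between $H_0(\rho)$ and $H_1(\delta)$ has error $o(1)$, then $\mathcal E^\star\le(1+o(1))\delta/2$.*

*Proof.* Fix $\varepsilon>0$. After the last step $j$ of the search, apply this test at the $O(1)$ points of $\varepsilon\delta\mathbb Z\cap[u_j-\varepsilon\delta,u_j+2\delta_j]$. Let $u$ be the largest point returning "block", or the smallest point if there is none. As before, $b\in[u,u+(1+\varepsilon)\delta]$ if no test errs. Output the midpoint of this interval.

The new step moves the estimate by $O(\delta^\star)$. Its errors therefore contribute $o(\delta^\star)$ to the risk, and so do the earlier errors by (16). Let $\varepsilon\to0$. ∎

It remains to find patterns for which $A\to\infty$ in Lemma 2.

*1) The case $\ell/M\to0$.* Fix $\varepsilon\in(0,1)$. Let $z_j:=(1+\varepsilon)^{j-1}$ and $\mu_j:=\int_{z_j}^{z_{j+1}}z^{-2}dz$. Since $\int_1^\infty z^{-3/2}dz=2$, we can fix $J$ with $\sum_{j\le J}\mu_j\sqrt{z_j}\ge2(1-\varepsilon)$. We also have $\sum_j\mu_j\le1$ and, for every $y>0$,
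$$\sum_{j\le J}\mu_j\sqrt{y(z_j-y)_+}\le\int_y^\infty\frac{\sqrt{y(z-y)}}{z^2}\,dz=\frac\pi2.$$
Set
$$\rho_j:=(1-\varepsilon)\frac{2\ell z_j}{\pi M},\qquad m_j:=\lfloor\mu_jM/2\rfloor,\qquad P:=\prod_{j\le J}W_{m_j,\rho_j}.$$
The degree of $P$ is less than $M$. Since $\rho_J\to0$, (6) and (15) give $\log P\le(1-\varepsilon+o(1))\ell$. On $\Gamma_{\rho_J}$ we have $P\le W_{m_J,\rho_J}$. Thus $B\lesssim1/(M\ell)$ for $\rho=\rho_J$.

For $\theta\asymp\delta^\star=o(\rho_1)$, the same estimates give
$$\log P(\theta)\ge(1-\varepsilon)^{3/2}\sqrt{8M\ell\theta/\pi}-o(\log\kappa).$$
Take $\delta:=(1-\varepsilon)^{-5}\pi(\log\kappa)^2/(8M\ell)$. Integrating over $[(1-\varepsilon)\delta,\delta]$ shows that $A\to\infty$. Lemma 4 and $\varepsilon\to0$ give the upper bound in the first line of (13), which is (12) in this case.

*2) The case $\lim\ell/M>0$.* Choose $\zeta'\in(\zeta_\infty,\gamma)$. Then choose $\gamma'\in(\zeta',\gamma)$ so close to $\gamma$ that $\lambda':=\lambda(\gamma',\zeta')<\lambda(\gamma,\zeta_\infty)$. The value $\chi':=\chi(\gamma',\zeta')$ can be made arbitrarily close to $\chi(\gamma,\zeta_\infty)$. Let $U$ correspond to $(\gamma',\zeta')$, and put
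$$\rho':=2\gamma',\qquad k:=\sqrt{\frac{\cos\zeta'-\cos\gamma'}{1-\cos\gamma'}}=\sqrt{\frac{\chi'}{\tan(\gamma'/2)}}<1.$$

We split $U$ into a Chebyshev part and a remainder. On $\Gamma_{\rho'}$, the ratio of the densities in (U2) for $U$ and $G_{\rho'}$ is $\sqrt{(\cos\zeta'-\cos\varphi)/(1-\cos\varphi)}$, where $\cos\varphi\le\cos\gamma'$. This ratio is at least $k$. Hence
$$V(\theta):=U(\theta)-kG_{\rho'}(\theta)=c_V+\int\log\Bigl|2\sin\frac{\theta-y}2\Bigr|\,d\mu'(y),$$
where $\mu'$ is a positive measure of mass $2(1-k)$ that vanishes on $(0,\gamma'-\zeta')$. The function $V$ is continuous and equals $0$ on $\Gamma_{\rho'}$.

Next, we approximate $V$ by a polynomial of fixed degree. Fix $\varepsilon>0$ with $\lambda'+3\varepsilon<\lambda(\gamma,\zeta_\infty)$. Choose $0<\eta<\min\{\Delta-\rho',\gamma'-\zeta'\}$ such that $V$ varies by at most $\varepsilon$ over distances at most $\eta$. Put $\tilde V(\theta):=V(\theta)+2\varepsilon\log|\cos(\theta/2)|$. By continuity, there is $\eta_0\in(0,\eta)$ with
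$$\tilde V(\eta_0)>\max\{-\varepsilon,\,2\varepsilon\log\cos(\eta/2)\}.$$
For each integer $d$, choose $\lfloor(1-k)d\rfloor$ points $y_j\in\operatorname{supp}\mu'$ so that the measures with mass $2/d$ at each $y_j$ converge weakly to $\mu'$. Define
$$Q_d(\theta):=e^{c_Vd}\cos^{2\lceil\varepsilon d\rceil}(\theta/2)\prod_j4\sin^2\frac{\theta-y_j}2.$$
The logarithmic kernel is upper semicontinuous and $V$ is continuous, so $d^{-1}\log Q_d\le\tilde V+o(1)$ uniformly on $\mathbb T$. Since $\eta_0\notin\operatorname{supp}\mu'$, we also have $d^{-1}\log Q_d(\eta_0)\to\tilde V(\eta_0)$.

Fix a large $d$. The maximum of $Q_d$ over $\Gamma_{\rho'}\cup[0,\eta_0]$ is then at least $e^{-\varepsilon d}$, and it is attained at some $\theta_1\in[-\eta,\eta_0]$. The polynomial $Q(\theta):=Q_d(\theta+\theta_1)/Q_d(\theta_1)$ has degree at most $(1-k+2\varepsilon)d$ and satisfies
$$Q(0)=1,\qquad Q\le1\ \text{ on }\Gamma_{\rho'+\eta},\qquad d^{-1}\log Q\le V+3\varepsilon\ \text{ on }\mathbb T.$$

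Now let $M':=M/(1+2\varepsilon)$, $m:=\lfloor kM'/2\rfloor$, and $P:=W_{m,\rho'}Q^{\lfloor M'/d\rfloor}$. The degree of $P$ is less than $M$, and
$$\log P\le M'(U+3\varepsilon)+O(1)\le M(\lambda'+3\varepsilon)+O(1).$$
Thus $\nu\int P$ is exponentially small in $M$. By (14), $B\lesssim M^{-2}$ for $\rho=\rho'+\eta<\Delta$.

For $\theta\asymp\delta^\star\asymp(\log\kappa/M)^2$, we have $Q(\theta)^{\lfloor M'/d\rfloor}\ge e^{-O(M\theta)}=\kappa^{-o(1)}$. Hence (15) and (U3) give
$$\log P(\theta)\ge2M'\sqrt{\chi'\theta}-o(\log\kappa).$$
Take $\delta:=(1+\varepsilon)^2(\log\kappa)^2/(4M'^2\chi')$. Integrating over $[\delta/(1+\varepsilon),\delta]$ shows that $A\to\infty$. Apply Lemma 4, and let $\varepsilon\to0$ and $\chi'\to\chi(\gamma,\zeta_\infty)$. This proves the upper bound in (12).

## V. Optimality of the Proposed Method

### A. Construction of indistinguishable spectra

Let $0<\tau_0<\tau_1\le\Delta/2$ and $\Delta\le D\le2\pi-\Delta-2\tau_1$. Set $\mathcal B:=(-D,0)$ and
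$$w(y):=\begin{cases}1/8,&\text{if }y\in\mathcal B;\\\dfrac{\nu}{8\ell(1+M|y|)},&\text{otherwise}.\end{cases}$$
We call a real trigonometric polynomial $q$ *admissible* if its degree is less than $M$ and $\int w|q|\le1$.

**Lemma 5.** *Suppose that $\ell\ge2$ and that every admissible $q$ satisfies*
$$\int_{\tau_0}^{\tau_1}|q|\le\kappa. \tag{17}$$
*Then $\mathcal E^\star\ge(\tau_1-\tau_0)(1-1/\ell)/2$.*

*Proof.* By (17) and the Hahn–Banach theorem, the functional $q\mapsto-\kappa^{-1}\int_{\tau_0}^{\tau_1}q$ extends to $L^1(w\,dy)$ with norm at most $1$. Hence there is a real $f$ with $|f|\le w$ such that
$$g:=\kappa^{-1}1_{(\tau_0,\tau_1)}+f\quad\text{satisfies}\quad\boldsymbol R(g)=\boldsymbol O.$$
Write $\tilde g(y):=g(-D-y)$, and use the same notation for other functions. Then $\boldsymbol R(\tilde g)=\boldsymbol O$ as well. Let $S_i:=[-D-\tau_i,\tau_i]$ for $i=0,1$. Let $x_0$ equal $3/4$ on $S_0$ and $r/2$ elsewhere, so that $x_0\in\mathcal X$.

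If $r\ge\nu/2$, set $x_1:=x_0+g+\tilde g$. We have $|f+\tilde f|\le1/4$ on $\mathcal B$, and $|f+\tilde f|\le r/2$ off $\mathcal B$. Thus $x_1\in\mathcal X$, its block is $S_1$, and $\boldsymbol R(x_1)=\boldsymbol R(x_0)$.

Otherwise, $s^2/\sqrt T\ge\nu/2>0$. Put $f_0:=f1_{\mathbb T\setminus\mathcal B}$ and $x_1:=x_0+g+\tilde g-f_0-\tilde f_0$. Again $x_1\in\mathcal X$ with block $S_1$. Since $\int f_0^2\le(\nu/8\ell)^2\cdot2/M$, we have
$$\|\boldsymbol R(x_1)-\boldsymbol R(x_0)\|_{\mathrm F}\le\frac\nu{4\ell}. \tag{18}$$
Let $\boldsymbol\Sigma_i:=\boldsymbol R(x_i)+s^2\boldsymbol I\succeq s^2\boldsymbol I$. The eigenvalues $\alpha_j$ of $\boldsymbol\Sigma_0^{-1/2}(\boldsymbol\Sigma_1-\boldsymbol\Sigma_0)\boldsymbol\Sigma_0^{-1/2}$ satisfy $\sum_j\alpha_j^2\le1/(4\ell^2T)$. The Kullback–Leibler divergence between the two laws of the samples is therefore
$$T\sum_j\bigl(\alpha_j-\log(1+\alpha_j)\bigr)\le T\sum_j\alpha_j^2\le\frac1{4\ell^2}.$$

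In both cases, Pinsker's inequality bounds the total variation distance by $1/\ell$. For any $\hat S$, the two losses in (2) add up to at least $|S_0\triangle S_1|/2=\tau_1-\tau_0$. Averaging the two risks proves the claim. ∎

To verify (17), let $q$ be admissible, $2\tau_1\le\rho\le2$, and $\theta\in[\tau_0,\tau_1]$. By $\log(1+u)\le3u^{1/3}$, Hölder's inequality, and $\int\omega_\theta^{3/2}\lesssim\theta^{-1/2}$,
$$\int\omega_\theta\log(1+8w\tau_1|q|)\lesssim(\tau_1/\tau_0)^{1/3}. \tag{19}$$
Since $8w\le1$, we have $\tau_1|q|\le(1+8w\tau_1|q|)/(8w)$. Applying (9) to $\tau_1q$ and setting $F:=\Gamma_\rho\setminus\mathcal B$, we obtain
$$\log(\tau_1|q(\theta)|)\le C(\tau_1/\tau_0)^{1/3}+MG_\rho(\theta)+\int_F\omega_\theta\log\frac1{8w}. \tag{20}$$

### B. Limit imposed by the noise and the background

Suppose that $\ell\le M\Delta$. Take $D=\Delta$, so that both spectra have a single narrow block, and take $\rho=2\ell/(\pi M)\le\Delta$. On $F$,
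$$\log\frac1{8w(y)}\le\ell+\log\ell+\log(1+M\rho)+\log(1+|y|/\rho).$$
By (8), both $\int_F\omega_\theta$ and $\int_F\omega_\theta\log(1+|y|/\rho)$ are $\lesssim\sqrt{\theta/\rho}$. The last two terms in (20) are therefore $\lesssim\sqrt{M\ell\theta}$.

Take $\tau_1=c\delta^\star$ with $c$ small, which also ensures $\tau_1\le\rho/2$. Then $\tau_1|q|\le C\kappa$ on $[\tau_1/2,\tau_1]$. Hence (17) holds with $\tau_0=(1-c')\tau_1$ for a small absolute $c'>0$. Lemma 5 gives $\mathcal E^\star\gtrsim\delta^\star$.

For Theorem 2 with $\ell/M\to0$, we have $\rho\to0$ and $\theta/\rho\to0$ for $\theta\lesssim\delta^\star$. The points $-z\in F$ have $z\ge\Delta$, so by (8) they contribute $O(\sqrt{\theta\rho})$ to $\int_F\omega_\theta$. For the remaining points, substitute $y=\rho(1+z)$ in (7). Dominated convergence, justified by (8), gives
$$\int_F\omega_\theta\sim\frac1\pi\sqrt{\frac\theta\rho}\int_0^\infty\frac{dz}{(1+z)^{3/2}\sqrt z}=\frac2\pi\sqrt{\frac\theta\rho}.$$
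The last two terms in (20) thus add up to at most
$$(1+o(1))\Bigl(M\sqrt{\theta\rho}+\frac{2\ell}\pi\sqrt{\theta/\rho}\Bigr)=(1+o(1))\sqrt{8M\ell\theta/\pi}.$$
Take $\tau_1=(1-\varepsilon)\pi(\log\kappa)^2/(8M\ell)$ and $\tau_0=\varepsilon\tau_1$. Then (17) holds eventually. Lemma 5 and $\varepsilon\to0$ give the lower bound in the first line of (13).

### C. Limit imposed by the aperture and the intermediate regime

Take $\rho=\Delta+2\tau_1$ and $D=2\pi-\rho$. Then $F$ has measure zero, and (6) and (20) give
$$\log(\tau_1|q(\theta)|)\le C(\tau_1/\tau_0)^{1/3}+2M\sqrt{\theta\tan(\rho/4)}. \tag{21}$$
This bound uses only the values of $w$ on $\mathcal B$. We can thus take $f=0$ off $\mathcal B$ in Lemma 5, which makes the two covariance matrices identical.

If $\ell>M\Delta$, take $\tau_1=c\delta^\star$ and $\tau_0=(1-c')\tau_1$ as before. Then (21) yields (17), and $\mathcal E^\star\gtrsim\delta^\star$. This completes the proof of Theorem 1.

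For Theorem 2 with $\zeta_\infty=0$, take $\tau_1=(1-\varepsilon)(\log\kappa)^2/(4M^2\tan(\Delta/4))$ and $\tau_0=\varepsilon\tau_1$. Since $\rho\to\Delta$, (21) yields (17) eventually. Lemma 5 and $\varepsilon\to0$ give the lower bound in (12).

Finally, suppose that $\zeta_\infty>0$, so that $\ell/M\to\lambda(\gamma,\zeta_\infty)$. Fix $\zeta'\in(0,\zeta_\infty)$, and take
$$\tau_1=\frac{(1-\varepsilon)(\log\kappa)^2}{4M^2\chi(\gamma,\zeta')},\qquad\tau_0=\varepsilon\tau_1.$$
Every admissible $q$ satisfies $\|q\|_\infty\le M\int|q|\lesssim M^2\ell e^\ell$. Since $\lambda(\rho/2,\zeta')\to\lambda(\gamma,\zeta')>\lim\ell/M$, we eventually have $\log(\tau_1|q|)\le(M-1)\lambda(\rho/2,\zeta')$ on $\mathbb T$. Let $U$ correspond to $(\rho/2,\zeta')$. For $\theta\in[\tau_0,\tau_1]$, (10), (19), and (U3) give
$$\log(\tau_1|q(\theta)|)\le MU(\theta)+C\varepsilon^{-1/3}\le\bigl(\sqrt{1-\varepsilon}+o(1)\bigr)\log\kappa.$$
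Thus (17) holds eventually. Apply Lemma 5, and let $\varepsilon\to0$ and $\zeta'\to\zeta_\infty$. This completes the proof of Theorem 2. ∎

*Proof of Corollary 1.* Use the second construction in Lemma 5 with $r=0$ and $\nu=\eta$, and choose $\tau_0,\tau_1$ as in the proof of Theorem 1. By (18), the input $\boldsymbol R(x_0)$ is within distance $\eta$ of both $\boldsymbol R(x_0)$ and $\boldsymbol R(x_1)$. For one of these spectra, the error is at least $(\tau_1-\tau_0)/2\gtrsim(\log\kappa)^2/(ML_\eta)$. ∎
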